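\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\mathbf{h}}

\title[Limit solutions and first integrals]{Limit solutions and first integrals\\ in impulsive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extended limit solutions were introduced by Motta and Sartori for systems that are affine in the derivative of an input $u$ and depend on an ordinary control $v$. They are defined by approximation, and we identify the equation that they solve. Let the vector fields be locally Lipschitz with linear growth, and let the control sets be compact, that of $u$ having the Whitney property. We prove that, up to a null set of times, extended limit solutions are exactly the weak solutions obtained by testing the system against semicontinuous first integrals of its impulsive part. No bound on the variation, commutativity or rank condition is assumed, and $v$ may appear in every vector field. The equivalence holds at all times under a non-saturation condition on the drift, and may fail at single times without it. For small-time locally controllable systems continuous first integrals suffice, and Lipschitz ones suffice if the transfer time is Lipschitz. We then compare extended limit solutions with the limit solutions of Aronna and Rampazzo. For Baire generic $v$ the two notions agree up to a null set of times. When the impulsive fields are linear in the state and independent of $v$, they agree for all drifts, initial states and inputs if and only if the holonomy group is bounded. In that case both are described by finitely many integral identities.
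\end{abstract}

\maketitle

\section{Introduction}
This paper is about the Cauchy problem
\begin{equation}\label{E}
\dot x=g_0(x,u,v)+\sum_{i=1}^m g_i(x,u,v)\,\dot u_i,\qquad t\in[0,T],
\end{equation}
\begin{equation}\label{IC}
x(0)=\bar x_0,\qquad u(0)=\bar u_0,
\end{equation}
with state $x\in\R^n$ and controls $u$, $v$ ranging in compact sets $U$, $V$. There are two classical theories for inputs $u$ that are not absolutely continuous. If the fields $(g_i,\mathbf e_i)$ are smooth, do not depend on $v$ and commute, a change of variables removes $\dot u$ from the equation \cite{BR1}. If $u$ has bounded variation, one can use graph completions \cite{BR}, \cite{MR}. Aronna and Rampazzo \cite{AR} unified the two theories by means of \emph{limit solutions}. These are limits of Carath\'eodory solutions along approximations of $u$, with $v$ kept fixed. Motta and Sartori \cite{MS} found that a minimizing sequence may converge to a map outside this class, because impulses can magnify a vanishing perturbation of $v$. They therefore introduced \emph{extended limit solutions}, for which $v$ is approximated as well.

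Both definitions ask for the existence of approximating sequences. The sequences can be eliminated in the commutative case, and when the approximating inputs have equibounded variation on $[0,T]$ (\cite{AR}, \cite{MS}) or on each $[0,t]$ with $t<T$ (\cite{MSuv}). The lack of a description in the general case is pointed out in \cite[Section 3]{MS} and in \cite{MSuv}, and \eqref{E} has no direct distributional meaning (see \cite{AR2}). Two questions thus remain. Which maps are extended limit solutions? When does the extension add anything?

We answer the first question by means of \emph{first integrals}, that is, functions $h(x,u)$ that are constant along the motions generated by $g_1,\dots,g_m$ alone. If $h$ is smooth, Carath\'eodory solutions satisfy
\begin{equation}\label{smooth}
\frac{d}{dt}\,h(x,u)=\nabla_x h(x,u)\cdot g_0(x,u,v).
\end{equation}
This identity does not contain $\dot u$, and it passes to the limit. Our concern is the converse. The space of orbits of the impulsive fields is in general not even Hausdorff, and smooth first integrals are too few. We use instead the bounded, lower semicontinuous first integrals that grow at a bounded rate along the drift. They do not depend on time, on the input or on the initial point. A one-sided form of \eqref{smooth} for these functions defines our \emph{weak solutions} (Definition \ref{weak}). Under hypothesis (H0) below, which is the setting of \cite[Section 5]{MS}, we prove the following.
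\begin{enumerate}
\item Every extended limit solution is a weak solution. Every weak solution becomes an extended limit solution after a change of $(x,u)$ on a null set of times, and no change is needed under a non-saturation condition on the drift (Theorem \ref{main}). This is the main result.
\item If the system is small-time locally controllable, it is enough to test with continuous first integrals. If the transfer time is Lipschitz, Lipschitz first integrals are enough, so that the test functions do not depend on the drift either (Theorem \ref{reg}). Proposition \ref{brackets} gives bracket conditions for both cases.
\item For $v$ in a dense $G_\delta$ subset of $L^1$, which does not depend on $u$, extended limit solutions are limit solutions up to a null set of times (Theorem \ref{generic}).
\item Let $g_i=A_i(u)x$ for $i\ge1$. Then the two notions coincide for all drifts, initial states and inputs if and only if the holonomy group is bounded. In this case the solutions are characterized by \eqref{smooth} for finitely many functions $h$, polynomial in $x$ (Theorem \ref{linear}).
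\end{enumerate}
We do not treat \emph{simple} limit solutions, for which one sequence has to converge at every time.

Reduction by first integrals is an old idea when the orbits are the fibres of a smooth map. It underlies Gurman's derived problem \cite{Gu}, the reduction of Agrachev and Sarychev \cite{AS} and the quotient systems of Bressan and Rampazzo \cite{BR2}. The closest result we know that allows singular orbits is due to Malvetti, Dirr, vom Ende and Schulte-Herbr\"uggen \cite{MDES}, who reduce systems with fast control of the compact group associated with a symmetric Lie algebra. First integrals of a fast flow also serve as slow observables in \cite{AKST}. In Theorem \ref{main} nothing is assumed about the orbits, and the whole map $(x,u)$ is recovered along with its projection. The proof builds test functions from a value function, as in verification theorems (see \cite{CLSW}); the step specific to this paper is the passage to functions independent of time, in Lemma \ref{chain}. Corollary \ref{forcing} is a counterpart of the duality between strong chains and Lipschitz Lyapunov functions of Fathi and Pageault \cite{FP}, and Theorem \ref{generic} uses the category argument of Fort \cite{Fo}.

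Section \ref{Sex} contains three examples that explain the form of our definition, which is given in Section \ref{Sdef}. The main theorem is proved in Section \ref{Smain}. Section \ref{Sreg} deals with regular test functions, and Section \ref{Scomp} compares the two kinds of limit solutions.

\subsection{Notation}
We write $z=(x,u)$, $\bar z_0=(\bar x_0,\bar u_0)$ and
$$
Z:=\R^n\times U,\qquad Z_R:=\{(x,u)\in Z:\ |x|<R\}.
$$
For $w\in V$ we set $F(z,w):=(g_0(z,w),0)$ and denote by $E^s_w$ the flow of $F(\cdot,w)$ at time $s$. As in \cite{AR}, ${\mathcal L}^1$ stands for everywhere defined integrable maps and $L^1$ for their equivalence classes. A \emph{modulus} is a continuous increasing function $\omega$ on $[0,+\infty[$ with $\omega(0)=0$.

A \emph{regular pair} $(z,v)$ on an interval consists of an absolutely continuous $z$ with values in $Z$ and a measurable $v$ with values in $V$ that satisfy \eqref{E} a.e. A \emph{candidate} is any $(z,v)\in{\mathcal L}^1([0,T],Z)\times L^1([0,T],V)$ with $z(0)=\bar z_0$.

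\subsection{Assumptions}
The following hypothesis is in force in the whole paper.
\begin{itemize}
\item[{\bf (H0)}]
\begin{itemize}
\item[(i)] $U\subset\R^m$ and $V\subset\R^l$ are compact. The set $U$ has the Whitney property: for some $C_U$, any $u,u'\in U$ are joined by an absolutely continuous path in $U$ of length at most $C_U|u-u'|$.
\item[(ii)] The maps $g_0,\dots,g_m:Z\times V\to\R^n$ are continuous, and locally Lipschitz in $z$ uniformly in $v$.
\item[(iii)] For some $M$, $|g_i(x,u,v)|\le M(1+|x|)$ for $i=0,\dots,m$.
\end{itemize}
\end{itemize}
A path as in (i) will be called a \emph{Whitney path}.

\section{Examples}\label{Sex}
In the first two examples $U$ is the closed unit disc, $\bar u_0=0$ and
$$
\alpha:=u_2\dot u_1-u_1\dot u_2 .
$$
The form $\alpha$ vanishes on radii and has constant sign along the unit circle. Hence, while $u$ passes between any two given values, $\int\alpha$ can be taken monotonically to any real number, in as short a time as we wish.

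\begin{example}\label{Ex1}
Without its cut-off and its two redundant coordinates, the system of \cite[Example 1]{MS} is
$$
\dot x_1=x_1\alpha,\qquad \dot x_2=v-x_2\alpha,\qquad |v|\le1,\qquad \bar x_0=(1,0).
$$
Regular solutions, and hence extended limit solutions, satisfy
\begin{equation}\label{ex1}
x_1(t)\ge0,\qquad x_1(t)x_2(t)=\int_0^t x_1v\,ds\qquad\text{for all }t\in[0,T].
\end{equation}
We show at the end of Section \ref{Smain} that the weak solutions are all the essentially bounded candidates satisfying \eqref{ex1}. For instance, one can take $x_1=0$ for $t>0$ and any bounded measurable $x_2$. The minimizer found in \cite{MS} is of this type.

If $v\ge0$ on an interval, then $x_1x_2$ is nondecreasing there along every regular solution with control $v$. So $x_2$ cannot pass from positive to negative values in that interval. The case $v\le0$ is symmetric. Thus, for \emph{every continuous} $v$, some extended limit solution is not a.e.\ equal to a limit solution. By Theorem \ref{generic}, this does not happen for generic measurable $v$.
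\end{example}

The next example shows that no condition on $x$ that is local in time can characterize extended limit solutions.

\begin{example}\label{Ex2}
Let $\dot x=-v+x\alpha$, with $v\in[0,1]$ and $\bar x_0=1$, and take the input $(u,v)=(0,0)$. Divide $]0,T]$ into three intervals. The step functions with values $(1,0,1)$ and $(-1,0,-1)$ are extended limit solutions. Indeed, $|x|$ can be changed at will, the value $0$ can be replaced by $\pm1/k$, and the drift leads from $1/k$ to $-1/k$ in time $2/k$. The step function with values $(-1,0,1)$ agrees with one of these two near each time. Yet it is not an extended limit solution, since regular solutions never return to $\{x>0\}$.

A solution that rests at $0$ therefore remembers on which side of $0$ it is. This information is the limit value of the discontinuous first integral $\chi_{\{x>0\}}$. Such limit values are the variables $y$ in Definition \ref{weak}.
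\end{example}

Even when the drift can move the state in every direction, first integrals of class $C^1$ are not enough.

\begin{example}\label{Ex3}
Let $x=(\xi,x_3)\in\mathbb C\times\R$ and $U=[-1,1]^3$, let $V$ be the unit ball of $\R^3$, and consider
$$
\dot\xi=v_1+iv_2+u_1(i\dot u_2+\dot u_3)\xi,\qquad \dot x_3=v_3-u_1\dot u_3\,x_3 .
$$
Loops of $u$ produce all the maps $(\xi,x_3)\mapsto(e^{a+ib}\xi,e^{-a}x_3)$. Take $x\equiv\bar x_0=(1,0)$, $u\equiv0$ and $v\equiv(0,0,1/2)$. Let $h$ be a $C^1$ first integral on some $Z_R$ with $R>1$, and omit the variable $u=0$. Then $h(1,s)=h(2s,1/2)$ for small $s>0$, while $\nabla_\xi h(0,1/2)=0$ by rotation invariance. Hence $\partial_{x_3}h(1,0)=0$, and \eqref{smooth} holds for every such $h$. However, \eqref{smooth} fails for the Lipschitz first integral $|\xi|x_3$, which is smooth near $\bar x_0$. By Theorem \ref{main}(i), $x$ is not an extended limit solution.
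\end{example}

\section{Definitions and preliminary results}\label{Sdef}
We first recall the notions of \cite{AR} and \cite[Definition 4.1]{MS}.

\begin{definition}[{\sc Limit and E-limit solutions}]\label{ls}
A candidate $(z,v)$ is \emph{E-approximable at} $\tau\in[0,T]$ if there is an equibounded sequence of regular pairs $(z_k,v_k)$ on $[0,T]$, with $z_k(0)=\bar z_0$, such that
\begin{equation}\label{conv}
|z_k(\tau)-z(\tau)|+\|(z_k,v_k)-(z,v)\|_{L^1(0,T)}\to0 .
\end{equation}
It is \emph{approximable at} $\tau$ if one can take $v_k=v$. The map $x$ is an \emph{extended limit solution}, or \emph{E-limit solution}, of \eqref{E}, \eqref{IC} for the input $(u,v)$ if $(z,v)$ is E-approximable at every $\tau$. It is a \emph{limit solution} if $(z,v)$ is approximable at every $\tau$.
\end{definition}

We use these definitions unchanged when $g_1,\dots,g_m$ depend on $v$. In particular, we do not impose the further condition in \cite[Definition 5.1]{MS}, which concerns inputs of bounded variation.

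\begin{remark}\label{null}
If \eqref{conv} holds for one $\tau$, then along a subsequence it holds for $\tau=0$ and for a.e.\ $\tau$. At the remaining times we may replace $z(\tau)$ by a cluster point of $(z_k(\tau))$. This gives an E-limit solution, or a limit solution if $v_k=v$. The phrase ``up to a null set of times'' always refers to such a change of $z=(x,u)$.
\end{remark}

\begin{definition}[{\sc Elementary trajectories}]
A \emph{slow arc} is a curve $s\mapsto E^s_w\zeta$, $0\le s\le\eta$, with $w\in V$; its duration is $\eta$. A \emph{fast arc} is an absolutely continuous curve $(x,u):[0,1]\to Z$ such that $x'=\sum_{i\ge1}g_i(x,u,w)u_i'$ for some constant $w\in V$; its duration is $0$. An \emph{elementary trajectory} is a finite concatenation of slow and fast arcs.
\end{definition}

A fast arc run backwards is a fast arc. We regard an elementary trajectory as a pair $(z,v)$ of functions of time: $z(t)$ is the first point occupied at time $t$, and $v$ is the step function formed by the values $w$ of the slow arcs.

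\begin{lemma}\label{dens}
\begin{itemize}
\item[(a)] Let $(z,v)$ be a regular pair on $[0,S]$. There are elementary trajectories $(z_k,v_k)$ starting from $z(0)$ such that $z_k\to z$ uniformly, the points of the fast arcs included, and $v_k\to v$ in $L^1$.
\item[(b)] Let $(z,v)$ be an elementary trajectory on $[0,S]$ that passes through $\zeta$ at a time $s<S$. There are regular pairs $(z_k,v_k)$ with the same initial point and times $s_k\to s$ such that $(z_k,v_k)\to(z,v)$ in $L^1$, $z_k(s_k)\to\zeta$, and $z_k$ stays within distance $o(1)$ of the given arcs.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For fixed absolutely continuous $u$, the map $v\mapsto z$ is continuous from $L^1$ to $C^0$. This follows from Gronwall's Lemma and dominated convergence for the measure $(1+|\dot u|)\,dt$. So we may assume that $v$ is a step function. Take a partition $(t_j)$ that contains its jumps, and set $a_j:=\int_{t_j}^{t_{j+1}}(1+|\dot u|)\,dt$. On $[t_j,t_{j+1}]$ follow a slow arc, and then the fast arc driven by $u|_{[t_j,t_{j+1}]}$, both with the current value of $v$. If this step and the exact solution start from the same point, they end with the same $u$ and at distance $O(a_j^2)$. By Gronwall's Lemma the total error is $O(\max_j a_j)$, which tends to $0$ with the mesh.

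(b) Give each fast arc the duration $\eta$, keeping its path of $u$ and its value $w$, and solve \eqref{E} with the resulting controls. The variation of $u$ does not depend on $\eta$, and the drift acts for an additional time $O(\eta)$. By Gronwall's Lemma, corresponding points of the two trajectories are $O(\eta)$ apart, and so are the corresponding times. Let $\eta\to0$.
\end{proof}

\begin{definition}[{\sc Test functions}]
A function $h:Z_R\to\R$ is a \emph{first integral on} $Z_R$ if it is constant along every fast arc contained in $Z_R$. It is a \emph{test function on} $Z_R$ if, in addition, it is bounded and lower semicontinuous, and for some $C\ge0$
\begin{equation}\label{growth}
h(E^\eta_w\zeta)-h(\zeta)\le C\eta\qquad\text{for every slow arc contained in }Z_R.
\end{equation}
\end{definition}

Every Lipschitz first integral is a test function. For a test function we set
$$
Dh(\zeta,w):=\limsup_{\eta\downarrow0}\frac{h(E^\eta_w\zeta)-h(\zeta)}{\eta}\in[-\infty,C].
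$$

\begin{lemma}\label{mono}
Let $h$ be a test function on $Z_R$ and let $s<t$. Along an elementary trajectory in $Z_R$,
$$
h(z(t))-h(z(s))\le\int_s^tDh(z,v)\,dr\le C(t-s).
$$
Along a regular pair in $Z_R$, $h(z(t))-h(z(s))\le C(t-s)$.
\end{lemma}

\begin{proof}
Fast arcs do not change $h$. On a slow arc, $r\mapsto h(z(r))-Cr$ is nonincreasing, so its increment is at most the integral of its a.e.\ derivative. This proves the first claim. The second follows from Lemma \ref{dens}(a) on $[s,t]$ and lower semicontinuity at $z(t)$.
\end{proof}

Let $\hh=(h_1,\dots,h_N)$ be a finite family of test functions on $Z_R$, and let $\Gamma_\hh$ be the closure of its graph in $Z_R\times\R^N$. For $(z,y)\in\Gamma_\hh$ and $w\in V$ we define
$$
h_j^\circ(z,y,w):=\lim_{r\downarrow0}\ \sup\big\{Dh_j(\zeta,w'):\ |(\zeta,\hh(\zeta),w')-(z,y,w)|<r\big\}.
$$
This is an upper limit along attentive convergence, in the terminology of \cite{RW}. The function $h_j^\circ$ is upper semicontinuous and bounded above.

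\begin{definition}[{\sc Weak solutions}]\label{weak}
A candidate $(z,v)$ is a \emph{weak solution at} $\tau\in\,]0,T]$ if there are $R>0$ and a set $J\subset[0,T]$ of full measure, with $0,\tau\in J$ and $z(J)\subset Z_R$, for which the following holds. For every finite family $\hh$ of test functions on $Z_R$ there is a measurable $y:[0,T]\to\R^N$ such that
\begin{equation}\label{W1}
y(0)=\hh(\bar z_0),\qquad (z(t),y(t))\in\Gamma_\hh\quad\text{for all }t\in J,
\end{equation}
\begin{equation}\label{W2}
y_j(t)-y_j(s)\le\int_s^t h_j^\circ(z,y,v)\,dr\qquad\text{for all $j$ and }0\le s<t\le T.
\end{equation}
We call $x$ a \emph{weak solution} for the input $(u,v)$ if this is true at every $\tau\in\,]0,T]$.
\end{definition}

We let $R$ and $J$ depend on $\tau$ because the bound in Definition \ref{ls} may do so. If $\hh$ is continuous, \eqref{W1} just says that $y=\hh\circ z$ on $J$.

\section{Extended limit solutions and weak solutions}\label{Smain}
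To reach a point at an exactly prescribed time, we need some room to change the speed of the drift. We say that $(\zeta,w)\in Z\times V$ is \emph{unsaturated} if there is $\theta\in\,]0,1[$ with this property: whenever $(\zeta',w')\in Z\times V$, $|(\zeta',w')-(\zeta,w)|<\theta$ and $|\lambda-1|\le\theta$, some $w''\in V$ satisfies
\begin{equation}\label{unsat}
g_0(\zeta',w'')=\lambda g_0(\zeta',w'),\qquad g_i(\zeta',w'')=g_i(\zeta',w')\quad(i\ge1).
\end{equation}
For example, if $g_0$ is linear in $v$ and the other fields do not depend on $v$, then $(\zeta,w)$ is unsaturated for every $w$ in the interior of $V$.

\begin{theorem}\label{main}
Assume {\rm (H0)}. Let $(z,v)$ be a candidate and let $\tau\in\,]0,T]$.
\begin{itemize}
\item[(i)] If $(z,v)$ is E-approximable at $\tau$, then it is a weak solution at $\tau$.
\item[(ii)] If $(z,v)$ is a weak solution at $\tau$, then it is E-approximable at almost every time. It is E-approximable at $\tau$ itself provided that
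\begin{equation}\label{NS}
(z(t),v(t))\text{ is unsaturated on a subset of $[0,\tau]$ of positive measure.}
\end{equation}
\end{itemize}
Hence every E-limit solution is a weak solution, and every weak solution is an E-limit solution up to a null set of times. If \eqref{NS} holds for all $\tau>0$, then $x$ is an E-limit solution if and only if it is a weak solution.
\end{theorem}

For the proof we need to know that a weak solution also obeys a chain rule for functions that depend on time. If $p$ is a member of a family $\hh$, we write $y_p$ for the corresponding component of $y$.

\begin{lemma}\label{chain}
Let $\ell:\R\times Z_R\times V\to[0,+\infty[$ be bounded and continuous, and let $W:\R\times Z_R\to[0,1]$. Assume that both are $\Lambda$-Lipschitz in $t$, that each $W(t,\cdot)$ is a lower semicontinuous first integral, and that
\begin{equation}\label{DP}
W(t+\eta,E^\eta_w\zeta)\le W(t,\zeta)+\int_0^\eta\ell(t+s,E^s_w\zeta,w)\,ds
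\end{equation}
for all $t$ and all slow arcs in $Z_R$. Let $0\le a\le b\le T$ and $\eps>0$. Then there is a finite family of test functions with two members $p,q$ such that
$$
|p-W(a,\cdot)|\le\eps,\qquad |q-W(b,\cdot)|\le\eps,
$$
and with the following property. If $(z,v,y)$ satisfies \eqref{W1}, \eqref{W2} for any family $\hh$ that contains it, then
\begin{equation}\label{cr}
y_q(b)\le y_p(a)+\int_a^b\ell(t,z(t),v(t))\,dt+\eps .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\Lambda\delta(1+T)\le\eps/2$. Let $H$ be the convolution in $t$ of $W$ with a smooth probability density supported in $[-\delta,\delta]$. Then $|H-W|\le\eps$, $|\partial_tH|\le\Lambda$, and $|\partial_t^2H|\le K$ for some $K$. Each $H(t,\cdot)$ is a first integral, and it is lower semicontinuous by Fatou's Lemma. Moreover $H$ satisfies \eqref{DP} with $\ell+\Lambda\delta$ in place of $\ell$. Writing that inequality at $t=r-\eta$, we get
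$$
H(r,E^\eta_w\zeta)-H(r,\zeta)\le H(r-\eta,\zeta)-H(r,\zeta)+\int_0^\eta\big(\ell(r-\eta+s,E^s_w\zeta,w)+\Lambda\delta\big)ds.
$$
Therefore $H(r,\cdot)$ is a test function for every $r$, and
\begin{equation}\label{dini}
D[H(r,\cdot)](\zeta,w)\le\ell(r,\zeta,w)+\Lambda\delta-\partial_tH(r,\zeta).
\end{equation}
If $a=b$, take $p=q=H(a,\cdot)$. Otherwise choose $N$ so large that $\Delta:=(b-a)/N$ satisfies $(\Lambda+K)\Delta T\le\eps/2$. The required family is
$$
h_i:=H(r_i,\cdot),\qquad r_i:=a+i\Delta,\qquad i=0,\dots,N,
$$
with $p=h_0$ and $q=h_N$. Set $\kappa:=\Lambda\delta+(\Lambda+K)\Delta$, so that $\kappa T\le\eps$. For $t\in[r_i,r_{i+1}]$ and $j\in\{i,i+1\}$, \eqref{dini} gives
$$
Dh_j(\zeta,w)\le\ell(t,\zeta,w)+\kappa-\frac{h_{i+1}(\zeta)-h_i(\zeta)}{\Delta}.
$$
The right-hand side is a continuous function of $(\zeta,\hh(\zeta),w)$. Hence, for a.e.\ $t\in[r_i,r_{i+1}]$ and both values of $j$,
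$$
h_j^\circ(z(t),y(t),v(t))\le\psi(t):=\ell(t,z(t),v(t))+\kappa-\frac{y_{i+1}(t)-y_i(t)}{\Delta}.
$$
Apply \eqref{W2} to $y_i$ on $[r_i,t]$ and to $y_{i+1}$ on $[t,r_{i+1}]$, and add. For every $t\in[r_i,r_{i+1}]$ we obtain
$$
y_{i+1}(r_{i+1})-y_i(r_i)\le\int_{r_i}^{r_{i+1}}\psi\,ds+y_{i+1}(t)-y_i(t).
$$
When we average over $t$, the last two terms cancel the difference quotient in $\psi$. Thus
$$
y_{i+1}(r_{i+1})-y_i(r_i)\le\int_{r_i}^{r_{i+1}}\big(\ell(t,z,v)+\kappa\big)dt,
$$
and summing over $i$ gives \eqref{cr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{dens}(a), \eqref{conv} holds for a sequence of elementary trajectories that start from $\bar z_0$ and lie in some $Z_{R-1}$. Passing to a subsequence, we have $(z_k,v_k)\to(z,v)$ a.e. The set $J:=\{t: z_k(t)\to z(t)\}$ has full measure and contains $0$ and $\tau$, and $z(J)\subset Z_R$.

Given a family $\hh$, let $y^k:=\hh\circ z_k$. By Lemma \ref{mono}, the functions $y^k_j(t)-Ct$ are nonincreasing and equibounded for a suitable $C$. By Helly's Theorem, a subsequence of $(y^k)$ converges everywhere to some $y$, and \eqref{W1} follows. Lemma \ref{mono} also gives
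$$
y^k_j(t)-y^k_j(s)\le\int_s^th_j^\circ(z_k,y^k,v_k)\,dr .
$$
Since $h_j^\circ$ is upper semicontinuous and bounded above, Fatou's Lemma yields \eqref{W2}.

\smallskip
(ii) Let $R$ and $J$ be as in Definition \ref{weak}, and extend $(z,v)$ by $0$ outside $[0,T]$.

\smallskip\noindent{\sc Step 1: two value functions.}
Fix $\eps\in\,]0,1/8[$. Choose $b\in J$ with $b\ge\max\{\tau,T-\eps\}$, and a Lipschitz map $\varphi:\R\to\R^{n+m+l}$ with compact support such that $\|\varphi-(z,v)\|_{L^1(\R)}\le\eps$. Set
$$
\ell(t,\zeta,w):=|(\zeta,w)-\varphi(t)|.
$$
Given $(t,\zeta)\in\R\times Z_R$, consider all elementary trajectories $(\tilde z,\tilde v)$ in $Z_R$ that leave $\bar z_0$ at some time $s_0\le t$, possibly negative, and end at $\zeta$ at time $t$. Let
\begin{align*}
I_1(t,\zeta)&:=\inf\Big\{|s_0|+\int_{s_0}^t\ell(s,\tilde z,\tilde v)\,ds\Big\},\\
I_2(t,\zeta)&:=\inf\Big\{|s_0|+\int_{s_0}^t\ell(s,\tilde z,\tilde v)\,ds+|s_1-\tau|+|\zeta_1-z(\tau)|\Big\}.
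\end{align*}
The second infimum is also taken over all $(s_1,\zeta_1)$ such that the trajectory passes through $\zeta_1$ at time $s_1$, and $\inf\emptyset=+\infty$. For $\nu=1,2$, let $W_\nu(t,\cdot)$ be the lower semicontinuous envelope of $\min\{1,I_\nu(t,\cdot)\}$ on $Z_R$.

We check that $W_\nu$ satisfies the assumptions of Lemma \ref{chain}. Shifting a trajectory in time by $\sigma$ changes either cost by at most $(2+\|\dot\varphi\|_{L^1})|\sigma|$, so $W_\nu$ is Lipschitz in $t$. By appending a slow or a fast arc to a trajectory, we see that $\min\{1,I_\nu\}$ satisfies \eqref{DP} and is a first integral for each $t$.

Inequality \eqref{DP} passes to the envelope, because $E^s_w$ is continuous and $Z_R$ is open in $Z$. Next, let a fast arc in $Z_R$ join $\zeta$ to $\zeta'$, and let $\zeta_k\to\zeta$. From $\zeta_k$, follow a Whitney path to the $u$-component of $\zeta$, and then the path of $u$ of the given arc, with the same $w$. For large $k$ this is a fast arc in $Z_R$, and its endpoint tends to $\zeta'$. Hence $W_\nu(t,\zeta')\le W_\nu(t,\zeta)$, and equality follows by reversing the arc.

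Finally, the trivial trajectory and the choice $(s_1,\zeta_1)=(\tau,\zeta)$ show that
\begin{equation}\label{link}
W_1(0,\bar z_0)=0,\qquad W_2(\tau,\zeta)\le W_1(\tau,\zeta)+|\zeta-z(\tau)|.
\end{equation}

\smallskip\noindent{\sc Step 2: a trajectory of small cost.}
Apply Lemma \ref{chain} to $W_1$ on $[0,\tau]$ and to $W_2$ on $[\tau,b]$. Call $p_1,q_1$ and $p_2,q_2$ the distinguished members of the two families. Let $\hh$ be their union, and take $y$ from Definition \ref{weak}.

By \eqref{link}, $y_{p_1}(0)=p_1(\bar z_0)\le\eps$ and
$$
p_2(\zeta)\le q_1(\zeta)+|\zeta-z(\tau)|+2\eps\qquad\text{on }Z_R.
$$
Since $(z(\tau),y(\tau))\in\Gamma_\hh$, it follows that $y_{p_2}(\tau)\le y_{q_1}(\tau)+2\eps$. Using \eqref{cr} twice, we get
$$
y_{q_2}(b)\le5\eps+\int_0^b\ell(t,z,v)\,dt\le6\eps .
$$
Since $(z(b),y(b))\in\Gamma_\hh$, there is a point where $q_2<7\eps$, and hence $W_2(b,\cdot)<8\eps<1$. Consequently there is an elementary trajectory $(\tilde z,\tilde v)$ in $Z_R$, leaving $\bar z_0$ at a time $s_0$ and passing through $\zeta_1$ at a time $s_1$, such that
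\begin{equation}\label{small}
|s_0|+\int_{s_0}^b|(\tilde z,\tilde v)-\varphi|\,ds+|s_1-\tau|+|\zeta_1-z(\tau)|<8\eps .
\end{equation}

\smallskip\noindent{\sc Step 3: regular approximations.}
Shift this trajectory so that it starts at time $0$, and prolong it to $[0,T+2]$ by one slow arc. By (H0)(iii), it is bounded independently of $\eps$. Also $z$ is essentially bounded, and $b-s_0>T-9\eps$. So by \eqref{small} the distance of the trajectory from $(z,v)$ in $L^1(0,T)$ is at most
$$
O(\eps)+\sup_{|\sigma|\le8\eps}\|(z,v)(\cdot+\sigma)-(z,v)\|_{L^1(\R)},
$$
which tends to $0$ with $\eps$. Lemma \ref{dens}(b) now provides an equibounded sequence of regular pairs on $[0,T+1]$, starting from $\bar z_0$, and times $\tau_k$, such that
\begin{equation}\label{tk}
\|(z_k,v_k)-(z,v)\|_{L^1(0,T)}\to0,\qquad\tau_k\to\tau,\qquad z_k(\tau_k)\to z(\tau).
\end{equation}
In particular, $(z,v)$ is E-approximable at $0$, and hence at almost every time.

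\smallskip\noindent{\sc Step 4: exact timing.}
Assume \eqref{NS}. The points that are unsaturated with a given $\theta$ form a closed set, which grows as $\theta$ decreases. So one $\theta$ works for all $t$ in a set $A\subset[0,\tau]$ of positive measure. By \eqref{tk}, the measure of
$$
A_k:=\{t\in A:\ t<\tau_k,\ |(z_k,v_k)(t)-(z,v)(t)|<\theta\}
$$
tends to that of $A$. Let $\lambda_k:=1-\theta$ if $\tau_k<\tau$, and $\lambda_k:=1+\theta$ otherwise. For large $k$ we can choose $B_k\subset A_k$ with $(\lambda_k^{-1}-1)|B_k|=\tau-\tau_k$; note that $|B_k|\to0$. The maps
$$
\sigma_k(t):=t+(\lambda_k^{-1}-1)\,|B_k\cap[0,t]|
$$
are uniformly bi-Lipschitz, converge uniformly to the identity, and send $\tau_k$ to $\tau$. By Filippov's measurable selection lemma there is a measurable control $w_k$, equal to $v_k$ outside $B_k$, that solves \eqref{unsat} on $B_k$ with $(\zeta',w',\lambda)=(z_k(t),v_k(t),\lambda_k)$.

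Then $(z_k,w_k)\circ\sigma_k^{-1}$ is a regular pair, whose state at time $\tau$ is $z_k(\tau_k)$. Composition with $\sigma_k^{-1}$ is uniformly bounded on $L^1$, and it converges strongly to the identity, as one sees on continuous functions. So the new pairs still converge to $(z,v)$ in $L^1(0,T)$, and they satisfy \eqref{conv}.

The last assertions of the theorem follow from (i), (ii) and Remark \ref{null}.
\end{proof}

\begin{remark}
Condition \eqref{NS} cannot be dropped. With $\alpha$ as in Section \ref{Sex}, let $\dot x_1=1$, $\dot x_2=(x_1-1)^+\alpha$, $\bar x_0=0$, $T=2$ and $u\equiv0$. Every regular solution has $x_2(1)=0$. Yet $x(t)=(t,\chi_{[1,2]}(t))$ is a weak solution, with $R=3$ and $J=[0,2]$. Indeed, first integrals depend only on $x_1$ where $x_1>1$. So one can take for $y(t)$, $t\ne1$, the value of $\hh$ along the slow arc from $\bar z_0$, and set $y(1):=y(1+)$.
\end{remark}

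\noindent{\bf Example \ref{Ex1}, continued.}
Testing with $\chi_{\{x_1<0\}}$ and $\pm x_1x_2$ shows that weak solutions satisfy \eqref{ex1}. Conversely, let an essentially bounded candidate satisfy \eqref{ex1}. Set $c:=x_1x_2$, and take $R$ larger than $|x(\tau)|$, $|\bar x_0|$ and $\|x\|_{L^\infty}$.

Two points of $Z_R\cap\{x_1>0\}$ with the same product $x_1x_2$ are joined by a fast arc in $Z_R$. On that set, therefore, each test function has the form $h_j=\phi_j(x_1x_2)$. By \eqref{growth} with $w=\pm1$, $\phi_j$ is locally Lipschitz. The functions $y_j:=\phi_j\circ c$ are Lipschitz and satisfy \eqref{W1}, since $z(t)$ is a limit of points with $x_1>0$.

For a.e.\ $t$ with $x_1(t)>0$ we have $\dot y_j=Dh_j(z,v)\le h_j^\circ$. For a.e.\ $t$ with $x_1(t)=0$ we have $\dot y_j=0$, while $h_j^\circ\ge0$ because $Dh_j=O(x_1)$ at nearby points with $x_1>0$. This proves \eqref{W2}. By Theorem \ref{main}, \eqref{ex1} describes all the E-limit solutions: exactly if $|v|<1$ a.e., and up to a null set of times for any $v$.

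\section{Continuous and Lipschitz first integrals}\label{Sreg}
For a continuous test function $h$ we write $h^\circ(z,w)$ in place of $h^\circ(z,h(z),w)$. If $(z,v)$ is a weak solution at $\tau$, then
\begin{equation}\label{star}
h(z(t))-h(z(s))\le\int_s^th^\circ(z,v)\,dr\qquad\text{for all }s<t\text{ in }J
\end{equation}
for every continuous test function on $Z_R$. When $h$ is Lipschitz, the mean value inequality shows that $h^\circ$ is Clarke's directional derivative along the drift:
$$
h^\circ(z,w)=\limsup_{\zeta\to z,\ \eta\downarrow0}\frac{h(\zeta+\eta F(z,w))-h(\zeta)}{\eta}.
$$
If moreover $\nabla_xh$ exists and is continuous, \eqref{star} for $\pm h$ is the integral form of \eqref{smooth}.

We say that a candidate \emph{satisfies \eqref{star} at $\tau$ for a class of functions} if there are $R$ and a set $J$ of full measure, with $0,\tau\in J$ and $z(J)\subset Z_R$, such that \eqref{star} holds for all functions of that class on $Z_R$. This condition is local in time, so by Example \ref{Ex2} it cannot always be sufficient. It is sufficient under the following form of small-time local controllability, in which impulses take no time.
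\begin{itemize}
\item[{\bf (C)}] For every $R$ there are $R'>R$, $r>0$ and a modulus $\omega$ with this property. Any $\zeta\in Z_R$ can be joined to any $\zeta'\in Z_R$ with $|\zeta-\zeta'|<r$ by a finite concatenation of regular trajectories and fast arcs in $Z_{R'}$, of total duration at most $\omega(|\zeta-\zeta'|)$.
\end{itemize}

\begin{theorem}\label{reg}
Assume {\rm (H0)} and {\rm (C)}. A candidate is a weak solution at $\tau\in\,]0,T]$ if and only if it satisfies \eqref{star} at $\tau$ for the continuous test functions. If the moduli in {\rm (C)} can be taken linear, this is also equivalent to satisfying \eqref{star} at $\tau$ for the Lipschitz first integrals.
\end{theorem}

\begin{proof}
Only sufficiency needs a proof. Let \eqref{star} hold with $R$ and $J$, take $R'$ from (C), and let $\hh$ be a family of test functions on $Z_{R'}$. By Lemma \ref{mono},
$$
|h_j(\zeta)-h_j(\zeta')|\le C\omega(|\zeta-\zeta'|)\qquad\text{for }\zeta,\zeta'\in Z_R,\ |\zeta-\zeta'|<r.
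$$
So the restriction of $h_j$ to $Z_R$ is a continuous test function. If $\omega$ is linear, it is Lipschitz, because $h_j$ is bounded. In either case it satisfies \eqref{star}, and over $Z_R$ the two meanings of $h_j^\circ$ agree.

Since $h_j$ is bounded and $h_j^\circ$ is bounded above, \eqref{star} shows that $h_j^\circ(z,v)$ is integrable. The function $h_j(z(t))-\int_0^th_j^\circ(z,v)\,dr$ is bounded and nonincreasing on $J$, so it has a nonincreasing extension to $[0,T]$. The corresponding extension $y$ of $\hh\circ z|_J$ satisfies \eqref{W1} and \eqref{W2}, with the radius $R'$.
\end{proof}

\begin{proposition}\label{brackets}
Assume {\rm (H0)}. Let $g_1,\dots,g_m$ be independent of $v$, let $g_0=\sum_{j=1}^lv_jf_j(x,u)$, and let $0$ be interior to $V$. Suppose that $G_i:=(g_i,\mathbf e_i)$ and $F_j:=(f_j,0)$ are $C^\infty$ near $\R^n\times\{u^*\}$, for some $u^*$ interior to $U$.
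\begin{itemize}
\item[(a)] If these fields and their iterated brackets span $\R^{n+m}$ at each point of $\R^n\times\{u^*\}$, then {\rm (C)} holds.
\item[(b)] If those with at most one factor $F_j$ already span, then {\rm (C)} holds with linear moduli.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\zeta=(x,u)$ and $\zeta'=(x',u')$ lie in $Z_R$. Move $\zeta'$ along a Whitney path from $u'$ to $u$, and then move both points along one Whitney path from $u$ to $u^*$. These fast arcs stay in a bounded set, and their endpoints $\xi,\xi'$ satisfy $|\xi-\xi'|\le L|\zeta-\zeta'|$, where the set and $L$ depend only on $R$. Fast arcs are reversible and take no time. By compactness, it is thus enough to join points $\xi,\xi'$ close to a given $\xi_0\in\R^n\times\{u^*\}$.

Near $\xi_0$, integral curves of $\pm G_i$ are fast arcs. For some $c>0$, an integral curve of $\pm F_j$ over a time $s$ is a slow arc of duration $s/c$. So (a) follows from the Chow--Rashevskii Theorem, by which concatenations of such curves with arbitrarily small total time fill a neighborhood of $\xi_0$.

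For (b), consider the fields $\Phi_*X$, where $X$ is one of the $G_i$, $F_j$ and $\Phi$ is a composition of flows of the $G_i$ for small times. Differentiating in these times, we see that the span of their values at $\xi_0$ contains every $[G_{i_1},[\dots,[G_{i_k},X]\dots]](\xi_0)$. By the Jacobi identity and the assumption, this span is $\R^{n+m}$. Choose among them $Y_1,\dots,Y_{n+m}$, independent at $\xi_0$. By the Inverse Function Theorem,
$$
\xi'=e^{s_1Y_1}\circ\dots\circ e^{s_{n+m}Y_{n+m}}(\xi)\qquad\text{with }|s|=O(|\xi-\xi'|).
$$
Each factor $\Phi\circ e^{s_kX}\circ\Phi^{-1}$ is realized by an elementary trajectory of duration at most $|s_k|/c$.
\end{proof}

Thus, in case (b) and for $v$ with values in the interior of $V$, the E-limit solutions are exactly the solutions of \eqref{star} for the Lipschitz first integrals. The impulsive fields may have orbits of any kind. Example \ref{Ex3} falls under (b), so ``Lipschitz'' cannot be replaced by ``$C^1$''.

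Without any controllability, Lipschitz first integrals describe the limits obtained when the equation itself is perturbed.

\begin{corollary}\label{forcing}
Assume {\rm (H0)} and let $\tau\in\,]0,T]$. A candidate $(z,v)$ satisfies \eqref{star} at $\tau$ for the Lipschitz first integrals if and only if \eqref{conv} holds for an equibounded sequence $(z_k,v_k,e_k)$ such that $\|e_k\|_{L^1}\to0$, $z_k(0)=\bar z_0$, and $(z_k,v_k)$ is a regular pair for \eqref{E} with $e_k(t)$ added to the right-hand side.
\end{corollary}

\begin{proof}
Consider the system with drift $g_0(z,v)+(1+|x|)e$ and ordinary control $(v,e)\in V\times\{|e|\le\rho\}$, where $\rho\ge M+1$. It satisfies (H0), and it has the same first integrals. At $e=0$ it has the same derivatives $h^\circ$ for Lipschitz $h$, and all points with $e=0$ are unsaturated. Its drift takes every value in the unit ball. So it satisfies (C) with linear moduli: use a Whitney path and then a segment in $x$.

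The sequences in the statement exist precisely when $(z,(v,0))$ is E-approximable at $\tau$ for one of these systems. The claim now follows from Theorems \ref{main} and \ref{reg}.
\end{proof}

\section{Comparison with limit solutions}\label{Scomp}
By \cite[Theorem 4.3]{MS}, approximating $v$ adds nothing under bounds on the variation of the inputs. Without such bounds, the same is true for most $v$, up to a null set of times.

\begin{theorem}\label{generic}
Assume {\rm (H0)}, and fix $\bar z_0$ and a countable set $D\subset[0,T]$. There is a dense $G_\delta$ set $\mathcal G\subset L^1([0,T],V)$ with the following property. If $v\in\mathcal G$ and $x$ is an E-limit solution for any input $(u,v)$, then $(z,v)$ is approximable at every $\tau\in D$ and at almost every $\tau$. Hence, for $v\in\mathcal G$, limit solutions, E-limit solutions and weak solutions coincide up to a null set of times.
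\end{theorem}

\begin{proof}
We may assume that $0\in D$. Let $\mathcal B$ be a countable base of open sets of $L^1([0,T],Z)\times Z$. For $\tau\in D$, $R\in\mathbb N$ and $B\in\mathcal B$, let $O(\tau,R,B)$ be the set of controls $v$ for which some regular pair $(z,v)$ in $Z_R$, starting from $\bar z_0$, has $(z,z(\tau))\in B$. This set is open, because $z$ depends continuously on $v$ for fixed $u$. So its boundary is closed and nowhere dense. Let $\mathcal G$ be the complement of the union of these boundaries. It is a dense $G_\delta$ by Baire's Theorem.

Let $v\in\mathcal G$ and $\tau\in D$, and let \eqref{conv} hold with all $z_k$ in $Z_R$. If $B\in\mathcal B$ contains $(z,z(\tau))$, then $v_k\in O(\tau,R,B)$ for large $k$. So $v$ lies in the closure of this set, and therefore in the set itself. Letting $B$ shrink, we see that $(z,v)$ is approximable at $\tau$. The rest follows from Remark \ref{null} and Theorem \ref{main}.
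\end{proof}

We finally determine when the two notions coincide for \emph{all} $v$, in a class that contains the three examples of Section \ref{Sex}. Let
\begin{equation}\label{lin}
g_i(x,u,v)=A_i(u)x,\qquad i=1,\dots,m,
\end{equation}
with Lipschitz matrices $A_i$. The fast arcs over an absolutely continuous path in $U$ define an invertible linear map of $\R^n$, the \emph{transport} along the path. The transports along loops at $\bar u_0$ form the \emph{holonomy group} $\mathcal H\subset GL(n,\R)$.

Suppose that $\mathcal H$ is bounded. Its closure $\mathcal K$ is then a compact group. By the Hilbert--Weyl Theorem \cite{We}, the algebra of $\mathcal K$-invariant polynomials has finitely many generators $P_1,\dots,P_N$. Let $\Phi_u$ be the transport along a Whitney path from $\bar u_0$ to $u$. For a $\mathcal K$-invariant function $P$, the formula
$$
\hat P(x,u):=P(\Phi_u^{-1}x)
$$
gives the same result for every path from $\bar u_0$ to $u$, and it defines a first integral. The transport along a Whitney path from $u$ to $u'$ is $I+O(|u-u'|)$. So if $P$ is $C^1$, then $\hat P$ is locally Lipschitz and $\nabla_x\hat P$ is continuous.

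\begin{theorem}\label{linear}
Assume {\rm (H0)} and \eqref{lin}.
\begin{itemize}
\item[(a)] Let $\mathcal H$ be bounded. For every drift, every $\bar x_0$ and every candidate $(z,v)$, the following are equivalent: $x$ is a limit solution; $x$ is an E-limit solution; $x$ is bounded and
\begin{equation}\label{formula}
\hat P_j(z(t))=\hat P_j(\bar z_0)+\int_0^t\nabla_x\hat P_j(z)\cdot g_0(z,v)\,ds
\end{equation}
for all $t\in[0,T]$ and $j=1,\dots,N$.
\item[(b)] Let $\mathcal H$ be unbounded. Take $g_0=v$, with $V$ the unit ball of $\R^n$, and $\bar x_0=0$. Then the constant input $(\bar u_0,0)$ has an E-limit solution that is not a.e.\ equal to a limit solution.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $Q$ be a $\mathcal K$-invariant positive definite quadratic form. Every transport has the form $\Phi_{u'}\gamma\Phi_u^{-1}$ with $\gamma\in\mathcal H$, so all transports are bounded by one constant. In particular, $\hat Q(x,u)$ is comparable with $|x|^2$.

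A limit solution is an E-limit solution. An E-limit solution is essentially bounded, and it satisfies \eqref{formula} by Theorem \ref{main}(i) and \eqref{star} for $\pm\hat P_j$. Since $Q$ is a polynomial in the $P_j$, it follows that $x$ is bounded.

Now let $x$ be bounded and satisfy \eqref{formula}, and choose $r$ with $\hat Q(z(t))\le r$ for all $t$. By the ordinary chain rule, \eqref{formula} holds for every invariant polynomial. It then holds for every invariant function that is smooth near $\{Q\le r\}$: approximate it in $C^1$ by polynomials, and average these over $\mathcal K$.

Take $R$ with $\{\hat Q\le r+1\}\subset Z_R$, and let $h$ be a Lipschitz first integral on $Z_R$. Fast arcs preserve $\hat Q$. So on $\{\hat Q\le r+1\}$ we have $h=\hat P$, where $P=h(\cdot,\bar u_0)$ is $\mathcal K$-invariant. Let $P_\delta:=P*\rho_\delta$, where the mollifier $\rho_\delta$ is a function of $Q$. For small $\delta$, $P_\delta$ is smooth and invariant near $\{Q\le r\}$, so it satisfies \eqref{formula}. Moreover
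$$
\hat P_\delta(x,u)=\int h(x-\Phi_u\xi,u)\rho_\delta(\xi)\,d\xi .
$$
Hence $\hat P_\delta\to h$ uniformly, the gradients $\nabla_x\hat P_\delta$ are equibounded, and
$$
\limsup_{\delta\to0}\nabla_x\hat P_\delta(z)\cdot g_0(z,w)\le h^\circ(z,w).
$$
By Fatou's Lemma, $h$ satisfies \eqref{star} with $J=[0,T]$.

Given $\tau>0$, take $z_k=(x_k,u_k)$, $v_k$ and $e_k$ from Corollary \ref{forcing}. Let $\tilde x_k$ solve \eqref{E}, \eqref{IC} with the controls $(u_k,v)$. Write both equations by variation of constants, using the transports along $u_k$, which are bounded independently of $k$. Gronwall's Lemma shows first that $(\tilde x_k)$ is equibounded, and then that
$$
\sup_{[0,T]}|\tilde x_k-x_k|\le L\int_0^T\big(|g_0(z_k,v_k)-g_0(z_k,v)|+|e_k|\big)dt\to0,
$$
with $L$ independent of $k$. So $(z,v)$ is approximable at $\tau$, and $x$ is a limit solution.

\smallskip
(b) With $v=0$ every regular solution vanishes, so the only limit solution is $x\equiv0$. For $k\ge2$, take a loop whose transport has norm larger than $k$, and stop it when the norm of the transport first equals $k$. Choose $\xi_k$ with $|\xi_k|=1/k$ whose image under this transport has norm $1$.

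Go from $0$ to $\xi_k$ by a slow arc of duration $1/k$. Then follow the stopped path, along which $|x|\le1$, and return to $\bar u_0$ by a Whitney path. These trajectories are equibounded, and their endpoints $\xi_k'$ stay away from $0$. Along a subsequence, $\xi_k'\to\xi\ne0$. Run the fast arcs in time $1/k$ with $v=0$, and afterwards keep $(u,v)=(\bar u_0,0)$. The resulting regular pairs show that $x=\xi\chi_{]0,T]}$ is an E-limit solution for the input $(\bar u_0,0)$.
\end{proof}

Formula \eqref{formula} is valid on singular orbits too. For instance, if $n\ge2$, the $A_i$ are skew-symmetric and $\mathcal K=SO(n)$, it reduces to the single identity
$$
|x(t)|^2=|\bar x_0|^2+2\int_0^tx\cdot g_0(x,u,v)\,ds .
$$
In particular, $x\equiv0$ is then a limit solution from $\bar x_0=0$, whatever the drift.

\end{document}
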